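# NORMALITY, REGULARITY, AND NORM CONVERGENCE OF PROJECTION METHODS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Bounded regularity is the standard sufficient condition for norm convergence of cyclic projections onto finitely many closed convex sets with a common point in a Hilbert space. We prove a converse. If the intersection is boundedly compact and the sets are not boundedly regular, then any one of them can be replaced by a closed convex subset, the others being left untouched, so that exactly one common point remains and some sequence of cyclic projections fails to converge in norm. For arbitrary intersections, we determine when norm convergence survives the shrinking of one set, and when it survives the shrinking of all the sets. We also characterize the closed convex sets that give norm convergence with every closed convex set they meet. For closed convex cones meeting only at the origin, the strong CHIP is equivalent to the existence of a common rate of convergence, and to norm convergence for all subcones. The construction also applies to the Douglas–Rachford and projected Landweber iterations.

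2020 *Mathematics Subject Classification.* Primary 47J25, 41A65; Secondary 47H09, 52A05, 90C25.

*Key words and phrases.* Alternating projections, Hundal's example, bounded regularity, normal property, weak normal property, strong CHIP.

## 1. INTRODUCTION

*The theme of this paper is that an ill-posed convex feasibility problem always contains a subproblem on which the projection methods converge only weakly.*

Let $C_1,\dots,C_m$ be closed convex sets in a Hilbert space with nonempty intersection $C$. Bregman [10] showed that cyclic projections converge weakly to a point of $C$. For subspaces the convergence is in norm, by the theorems of von Neumann and Halperin. The general case remained open until Hundal [17] found a hyperplane and a cone for which norm convergence fails. His example was simplified and adapted to other methods in [20, 7, 11], and Bauschke and Tung [8] recently gave examples in which the Cesàro means also fail to converge in norm. Earlier counterexamples for related iterations appear in [14, 16]. In all of these works, the data are designed for the purpose.

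On the positive side, Gubin, Polyak, and Raik [15] obtained norm convergence from interiority or uniform convexity. Bauschke and Borwein [3, 4] isolated bounded regularity as the hypothesis behind such results. Bakan, Deutsch, and Li [2] extended Jameson's normal property [18] from cones to convex sets, and used its uniform and weak forms to characterize linear regularity and the strong conical hull intersection property (strong CHIP). When $C$ is bounded, bounded regularity means that every dilate of the collection has their normal property.

Converse results are known for subspaces. If the strong CHIP fails, then convergence is arbitrarily slow [6, 12, 1, 9]. Kopecká [19] connected this failure with the divergence of noncyclic products of projections onto smaller subspaces. Her paper is the closest in spirit to ours, and the idea of passing to smaller sets comes from it.

Regularity is not necessary for norm convergence on one fixed collection, as von Neumann's theorem shows, and we give no criterion for a fixed collection. We ask instead when norm convergence persists after a constraint is tightened, with the problem remaining feasible. The answers are as follows.

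- If $C$ is boundedly compact, norm convergence survives every shrinking of $C_1$ if and only if $\{C_1,\dots,C_m\}$ is boundedly regular (Theorem 5.1). Thus, if two closed subspaces meet only at $0$ and have a nonclosed sum, each contains a cone that forms an example of Hundal's type with the other.
- For arbitrary $C$, it survives if and only if every shrinking of $C_1$ that leaves exactly one common point is boundedly regular (Theorem 5.2).
- It survives the shrinking of all the sets if and only if $C$ is boundedly compact and the collection is boundedly regular (Theorem 5.3).
- A closed convex set $A$ gives norm convergence with every closed convex set that meets it if and only if each sequence in $A$ converging weakly to a boundary point of $A$ converges in norm (Theorem 5.4).

From Hundal we borrow the device of lifting a chain of quarter circles by a rapidly decreasing height. Here, however, $C_2,\dots,C_m$ are arbitrary, so the iterates cannot be computed. We control them through the gap between weak normality, which is automatic on bounded sets, and normality. Only two inequalities about the iterates are needed, so one subset defeats many methods at once.

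Section 2 collects technical facts and may be consulted as needed. Section 3 describes the regularity properties and the methods under study. The construction is carried out in Section 4, and the four characterizations are derived in Section 5. Section 6 treats the strong CHIP and rates of convergence for cones, and Section 7 treats other iterations.

We end with notation. Throughout, $H$ is a real Hilbert space with closed unit ball $B_H$, and $m\ge2$. Weak convergence is written $x_n\rightharpoonup x$. For a nonempty closed convex set $A$, the distance to $A$ is $d(\cdot,A)$ and the metric projection is $P_A$. The set $A$ is *boundedly compact* if its closed bounded subsets are compact. The closed convex hull is denoted by $\overline{\operatorname{co}}$, and the dual cone of $K$ is $K^\ominus=\{v\mid\langle v,x\rangle\le0\text{ for all }x\in K\}$. A map $T:H\to H$ is *firmly nonexpansive* if $\|Tx-Ty\|^2\le\langle Tx-Ty,x-y\rangle$ for all $x,y$. Metric projections have this property.

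## 2. NONEXPANSIVE MAPS AND WEAKLY NULL SEQUENCES

The three lemmas in this section are standard or elementary.

**Lemma 2.1.** *Let $T$ be firmly nonexpansive, and let $C$ be a nonempty closed convex set.*

1. *The maps $T$, $I-T$, and $2T-I$ are nonexpansive. If $Tz=z$, then $\langle x-Tx,x-z\rangle\ge\|x-Tx\|^2$ for all $x$.*
2. *If $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $Tx=x$.*
3. *Suppose $\|x_n-c\|$ is nonincreasing for each $c\in C$, and all weak cluster points of $(x_n)$ lie in $C$. Then $(x_n)$ converges weakly to a point of $C$. It converges in norm if $d(x_n,C)\to0$, or if some subsequence converges in norm.*
4. *Let $u$ be a convex combination of points $u_i$ that form a set of diameter at most $\rho$ and satisfy $\|u_i-Tu_i\|\le\varepsilon$. Then $\|u-Tu\|^2\le2\rho\varepsilon+\varepsilon^2$.*

*Proof.* For (1)–(3), see [5, Chapters 4 and 5]. If $u=\sum\lambda_iu_i$, then
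$$\|Tu-u\|^2=\sum\lambda_i\big(\|Tu-u_i\|^2-\|u-u_i\|^2\big).$$
Since $\|Tu-u_i\|\le\|u-u_i\|+\varepsilon$, statement (4) follows. $\square$

Call a sequence $(y_n)_{n\ge0}$ of unit vectors **almost orthonormal** if $|\langle y_l,y_n\rangle|\le\frac14\,8^{-n}$ whenever $l<n$. Every weakly null sequence of unit vectors has such a subsequence, and the property passes to further subsequences.

**Lemma 2.2.** *If $(y_n)$ is almost orthonormal, then $S\xi:=\sum_{n\ge0}\xi(n)y_n$ defines a linear map $S:\ell_2\to H$ with*
$$\tfrac34\|\xi\|^2\le\|S\xi\|^2\le\tfrac54\|\xi\|^2,\qquad |\langle S\xi,y_n\rangle-\xi(n)|\le4^{-n-1}\|\xi\|.\tag{2.1}$$
*In particular, $y_n\rightharpoonup0$, and there is $h\in H$ with $\langle h,S\xi\rangle=\xi(0)$ for all $\xi$.*

*Proof.* In row $n$ of the Gram matrix, the absolute values of the off-diagonal entries sum to at most $\frac14(n+1)8^{-n}\le4^{-n-1}$. Together with Schur's test, this gives (2.1). The functional $S\xi\mapsto\xi(0)$ is therefore well defined and bounded, and $h$ represents it. $\square$

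**Lemma 2.3.** *Let $B_1,B_2,\dots$ be uniformly bounded nonempty compact convex sets such that $\sup_{b\in B_n}|\langle v,b\rangle|\to0$ for each $v\in H$. Then*
$$\overline{\operatorname{co}}\Big(\{0\}\cup\bigcup_nB_n\Big)=\Big\{\sum_n\lambda_nb_n\ \Big|\ b_n\in B_n,\ \lambda_n\ge0,\ \sum_n\lambda_n\le1\Big\}.$$
*This applies in particular to the singletons formed by a weakly null sequence.*

*Proof.* The right side is convex, contains $0$ and each $B_n$, and lies in the left side. The parameters $((\lambda_n),(b_n))$ form a compact set in the product topology. For each $v$, the series $\sum\lambda_n\langle v,b_n\rangle$ converges uniformly on this set. Hence the right side is weakly compact, and so it is closed. $\square$

## 3. REGULARITY AND ADMISSIBLE SEQUENCES

We first recall the regularity properties. We then isolate the two features of projection methods on which our arguments depend.

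**Definition 3.1.** Let $C_1,\dots,C_m$ be closed convex sets with intersection $C\ne\emptyset$, and put $\varphi(x)=\max_id(x,C_i)$.

1. The collection is **boundedly regular** if $d(x_n,C)\to0$ whenever $(x_n)$ is bounded and $\varphi(x_n)\to0$.
2. It has the **normal property** if $\bigcap_i(C_i+\varepsilon B_H)\subset C+B_H$ for some $\varepsilon>0$.

**Lemma 3.1.** *If $C$ is bounded, then $\{C_1,\dots,C_m\}$ is boundedly regular if and only if $\{\theta C_1,\dots,\theta C_m\}$ has the normal property for every $\theta>0$.*

*Proof.* The second condition says that for each $\delta>0$ there is $\varepsilon>0$ such that $\varphi(x)\le\varepsilon$ implies $d(x,C)\le\delta$. This implies bounded regularity.

Conversely, bounded regularity gives $\varepsilon>0$ with $\varphi>\varepsilon$ on the bounded set $\{x\mid d(x,C)=\delta\}$. If $d(x,C)>\delta$, the segment from $P_Cx$ to $x$ meets this set. Since $\varphi$ is convex and vanishes at $P_Cx$, we get $\varphi(x)>\varepsilon$. $\square$

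It costs nothing to allow firmly nonexpansive maps in place of projections.

**Definition 3.2.** Let $T_1,\dots,T_m$ be firmly nonexpansive maps with common fixed point set $C\ne\emptyset$, and put $\varphi(x)=\max_i\|x-T_ix\|$. For $N\ge1$, a sequence $(x_n)_{n\ge0}$ is **$N$-admissible** if
$$\|x_{n+1}-q\|\le\|x_n-q\|+2\varphi(q)\quad\text{for all }q\in H,\ n\ge0,\tag{3.1}$$
$$\sum_{n\ge0}\varphi(x_n)^2\le N\,d(x_0,C)^2.\tag{3.2}$$
It is **admissible** if it is $N$-admissible for some $N$. For a collection of sets, these terms refer to the projections onto the sets.

**Lemma 3.2.** *Let $0<\kappa\le1$, let $M\ge1$ be an integer, and suppose that*
$$x_{n+1}=x_n-\sum_{i=1}^m\omega_{n,i}(x_n-T_ix_n),\qquad\omega_{n,i}\ge0,\tag{3.3}$$
*where $\sum_i\omega_{n,i}\le2-\kappa$. Assume one of the following:*

*(a) for each $i$, any $M$ consecutive indices include an $n$ with $\omega_{n,i}\ge\kappa$;*

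*(b) for each $n$, we have $\omega_{n,i}\ge\kappa$ for some $i$ with $\|x_n-T_ix_n\|=\varphi(x_n)$.*

*Then $(x_n)$ is $N$-admissible with $N=2M^2/\kappa^2$.*

*Proof.* The map applied in step $n$ is a convex combination of $I$ and the maps $2T_i-I$, so it is nonexpansive. It moves $q$ by at most $2\varphi(q)$. This gives (3.1).

Put $s_n^2=\sum_i\omega_{n,i}\|x_n-T_ix_n\|^2$. By the Cauchy–Schwarz inequality, $\|x_{n+1}-x_n\|^2\le(2-\kappa)s_n^2$. Lemma 2.1(1) then yields
$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-\kappa s_n^2\qquad(z\in C).$$
Hence $\sum s_n^2\le d(x_0,C)^2/\kappa$. In case (b), $\varphi(x_n)^2\le s_n^2/\kappa$, and (3.2) follows. In case (a), given $i$, choose $k\in[n,n+M-1]$ with $\omega_{k,i}\ge\kappa$. Then
$$\|x_n-T_ix_n\|\le\|x_n-x_k\|+\frac{s_k}{\sqrt\kappa}\le\sqrt{\frac2\kappa}\sum_{l=n}^{n+M-1}s_l .$$
Squaring and summing over $n$ gives (3.2). $\square$

*Remark 3.1.* (a) Lemma 3.2 covers cyclic projections in any order, almost cyclic and simultaneous projections, projections onto the remotest set, and their relaxations.

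(b) By Lemma 2.1(2) and (3), every admissible sequence converges weakly to a point of $C$. For a boundedly regular collection of sets, it converges in norm. This is the argument of [3, 4].

## 4. DIVERGENCE INSIDE AN ILL-POSED PROBLEM

In this section, $B$ is a closed convex set and $T_2,\dots,T_m$ are firmly nonexpansive. Put
$$\psi(x):=\max_{2\le i\le m}\|x-T_ix\|,\qquad F:=\{x\mid\psi(x)=0\}.$$
The function $\psi$ is Lipschitz with constant $1$.

**Definition 4.1.** The problem $(B;T_2,\dots,T_m)$ is **ill-posed at $z$** if $B\cap F=\{z\}$ and $B$ contains a bounded sequence $(v_n)$ with $\psi(v_n)\to0$ that does not converge in norm to $z$.

The following is the main result of the paper.

**Theorem 4.1.** *Suppose $(B;T_2,\dots,T_m)$ is ill-posed at $z$. Then there is a closed convex cone $\Gamma$ such that $D:=B\cap(z+\Gamma)$ has the following property. For each $N\ge1$ there is an open set $U$ with $z\in\overline U$ such that, whenever $(x_n)$ is $N$-admissible for $P_D,T_2,\dots,T_m$ and $x_0\in U$,*

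1. *$x_n\rightharpoonup z$ and $\inf_n\|x_n-z\|>0$;*
2. *the Cesàro means of $(x_n)$ do not converge in norm.*

*If $z=0$, $B$ is a cone, and the $T_i$ are positively homogeneous, then $D$ is a cone and $U$ can be taken dense in $H$.*

*Remark 4.1 (Normalization).* A change of variables $x\mapsto\theta(x-z)$ with $\theta>0$ preserves firm nonexpansiveness, projections, and $N$-admissibility. Suppose that $0\in B\cap F$, $v_n\in B$, $v_n\rightharpoonup0$, $\psi(v_n)\to0$, and $\rho:=\inf\|v_n\|>0$. By Lemma 2.1(4), the vectors $\rho v_n/\|v_n\|$ have the same properties. After a dilation and passage to a subsequence, we may therefore assume that $(v_n)$ is any prescribed positive multiple of an almost orthonormal sequence.

The sequence in Definition 4.1 converges weakly to $z$ by Lemma 2.1(2). For the rest of this section we may thus assume that $z=0$ and that $(y_n)_{n\ge0}$ is almost orthonormal, with
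$$3y_n\in B,\qquad\psi(3y_n)\to0.$$

The first lemma constructs $D$ and a weakly null sequence of test vectors $p_j$. Up to time $t_j$, the vector $p_j$ is so nearly feasible that the iterates can barely move away from it. By that time, some iterate is so nearly feasible that its inner product with $p_{j+1}$ is almost as large as its inner product with $p_j$.

**Lemma 4.1.** *There are a closed convex cone $\Gamma$, vectors $p_j$, nonincreasing positive sequences $(\delta_j)$ and $(\beta_j)$, and integers $t_j$ $(j\ge1)$ with the following properties, where $t_0=1$, $D=B\cap\Gamma$, and $\varphi=\max\{d(\cdot,D),\psi\}$.*

1. *$\sum\delta_j<\infty$, $\ \beta_j\le\delta_j$, $\ t_j\ge j/\beta_j^2$, and $t_j\ge j\,t_{j-1}$.*
2. *$p_j\rightharpoonup0$, $\ \frac34\le\|p_j\|^2\le\frac54$, and $\|p_{j+1}-p_j\|\le2$.*
3. *$\varphi(p_j)\le\delta_j/(2t_j)$.*
4. *If $x\in D$, $\|x\|\le1$, and $\psi(x)\le2\beta_j$, then $\langle x,p_{j+1}-p_j\rangle\ge-8\delta_j$.*

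*Proof. Step 1: a model curve.* Let $(e_k)_{k\ge1}$ be the standard basis of $\ell_2$. List the unit vectors
$$\cos\frac{l\pi}{2^{k+1}}\,e_k+\sin\frac{l\pi}{2^{k+1}}\,e_{k+1}\qquad(k\ge1,\ 0\le l<2^k)$$
in lexicographic order of $(k,l)$ as $\gamma_1,\gamma_2,\dots$. Their coordinates are nonnegative, and each coordinate is nonzero for only finitely many $j$. The numbers $\delta_j:=\|\gamma_{j+1}-\gamma_j\|^2$ are positive, nonincreasing, less than $1$, and summable. Moreover,
$$\langle\gamma_i,\gamma_{j+1}-\gamma_j\rangle\ge\begin{cases}-1&\text{if }i<j,\\-\delta_j/2&\text{if }i=j,\\0&\text{if }i>j.\end{cases}\tag{4.1}$$
Only the last case needs comment. The vectors $\gamma_j$ and $\gamma_{j+1}$ lie on one closed quarter circle, from $e_k$ to $e_{k+1}$. If $\gamma_i$ also lies on it, then $\gamma_i$ is closer to $\gamma_{j+1}$ than to $\gamma_j$. Otherwise $\gamma_i(k)=0$, and the claim follows from $\gamma_{j+1}(k+1)\ge\gamma_j(k+1)$.

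*Step 2: the parameters.* Take $S$ and $h$ from Lemma 2.2. For every $\alpha>0$ there is $\beta>0$ such that
$$x\in B,\quad\|x\|\le1,\quad\psi(x)\le2\beta\qquad\Longrightarrow\qquad\langle h,x\rangle\le\alpha.\tag{4.2}$$
Otherwise, weak compactness and Lemma 2.1(2) would give a point $x\in B\cap F=\{0\}$ with $\langle h,x\rangle\ge\alpha$. (This is a bounded form of the weak normal property of [2].)

Put $\eta_0=\beta_0=t_0=1$. For $j=1,2,\dots$ in turn, make the following choices.

- Choose $0<\beta_j\le\min\{\delta_j,\beta_{j-1}\}$ satisfying (4.2) with $\alpha=\delta_j\eta_{j-1}$.
- Choose an integer $t_j\ge\max\{j/\beta_j^2,\ j\,t_{j-1}\}$.
- Put $\eta_j=\delta_j/(2t_j)$.

Then (1) holds, and $(\eta_j)$ is nonincreasing.

*Step 3: the cone.* For integers $1\le n_1<n_2<\cdots$, put
$$p_j:=\sum_k\gamma_j(k)\,y_{n_k},\qquad q_j:=p_j+\eta_jy_0.$$
Statement (2) follows from Lemma 2.2. The vector $p_j$ is a convex combination of $0$ and the points $3y_{n_k}$ with $\gamma_j(k)\ne0$. Each $k$ occurs for only finitely many $j$, and $\psi(3y_n)\to0$. By Lemma 2.1(4), we can therefore take the $n_k$ so large that
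$$\psi(p_j)\le\eta_j\ \text{ for all }j,\qquad4^{-n_k}\le\delta_j\ \text{ whenever }\gamma_j(k)\ne0.\tag{4.3}$$

Let $\Gamma$ be the closed convex cone generated by $q_1,q_2,\dots$. Since $\sum_k\gamma_j(k)+\eta_j\le\sqrt2+1<3$, we have $q_j\in B$, and hence $q_j\in D$. Thus $d(p_j,D)\le\eta_j$. Together with (4.3), this proves (3).

*Step 4: proof of (4).* Let $x=\sum\lambda_iq_i$ be a finite sum with $\lambda_i\ge0$, and put $a=\sum\lambda_i\gamma_i$. Then $x=S\xi$, where
$$\xi(0)=\sum\lambda_i\eta_i=\langle h,x\rangle,\qquad\xi(n_k)=a(k),$$
and the other coordinates of $\xi$ vanish. Consequently,
$$\sum_{i<j}\lambda_i\le\frac{\langle h,x\rangle}{\eta_{j-1}},\qquad\lambda_j\le\langle a,\gamma_j\rangle\le\|\xi\|\le2\|x\|.$$
By (4.1),
$$\langle a,\gamma_{j+1}-\gamma_j\rangle\ge-\frac{\langle h,x\rangle}{\eta_{j-1}}-\delta_j\|x\|.$$
By (2.1) and (4.3), for every $i$,
$$|\langle x,p_i\rangle-\langle a,\gamma_i\rangle|\le\sqrt2\,\delta_i\|\xi\|\le3\delta_i\|x\|.$$
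Using this for $i=j$ and $i=j+1$, we obtain
$$\langle x,p_{j+1}-p_j\rangle\ge-\frac{\langle h,x\rangle}{\eta_{j-1}}-7\delta_j\|x\|.\tag{4.4}$$
By continuity, (4.4) holds on all of $\Gamma$. For $x$ as in (4), the choice of $\beta_j$ gives $\langle h,x\rangle\le\delta_j\eta_{j-1}$, and (4) follows. $\square$

The second lemma passes a lower bound from each test vector to the next. Write $\Delta_J:=\sum_{j\ge J}\delta_j$.

**Lemma 4.2.** *Let $R=1$; if $\varphi$ is positively homogeneous, any $R\ge1$ is allowed. Let $J\ge1$ satisfy $R\Delta_J\le1$. Suppose that $(u_n)$ satisfies (3.1), that $\|u_0\|\le1$, and that there are indices $\tau_J\le\tau_{J+1}\le\cdots$ with*
$$\tau_j\le t_j,\qquad\langle u_{\tau_j},p_{j+1}-p_j\rangle\ge-14\delta_j\qquad(j\ge J).\tag{4.5}$$
*Then, for $j>J$ and $t_{j-1}\le n\le t_j$,*
$$\langle u_n,p_j\rangle\ge g_{R,J}(u_0):=\langle u_0,p_J\rangle-\frac{\|u_0\|^2}{2R}-18R\Delta_J.\tag{4.6}$$

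*Proof.* Taking $q=0$ in (3.1) gives $\|u_n\|\le1$ for all $n$. Put $G_j(x):=\langle x,p_j\rangle-\|x\|^2/(2R)$.

Let $j\ge J$ and $n\le n'\le t_j$. By (3.1) and Lemma 4.1(3),
$$\|u_{n'}-Rp_j\|\le\|u_n-Rp_j\|+2t_jR\,\varphi(p_j)\le\|u_n-Rp_j\|+R\delta_j.$$
Since $\|u_n-Rp_j\|\le3R$ and $R\delta_j\le1\le R$, squaring gives
$$\|u_{n'}-Rp_j\|^2\le\|u_n-Rp_j\|^2+7R^2\delta_j.$$
Expanding and dividing by $2R$, we get
$$G_j(u_{n'})\ge G_j(u_n)-4R\delta_j.\tag{4.7}$$
On the other hand, (4.5) says that
$$G_{j+1}(u_{\tau_j})\ge G_j(u_{\tau_j})-14\delta_j.\tag{4.8}$$

Now let $j>J$ and $t_{j-1}\le n\le t_j$. Apply (4.7) and (4.8) alternately along the times $0\le\tau_J\le\dots\le\tau_{j-1}\le n$. The result is $G_j(u_n)\ge G_J(u_0)-18R\Delta_J$, which implies (4.6). $\square$

*Proof of Theorem 4.1.* Take $\Gamma$ from Lemma 4.1, and fix $N$. Let $U$ be the union of the open sets
$$\{x\mid\|x\|<1,\ g_{R,J}(x)>0\}$$
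over all pairs $(R,J)$ allowed in Lemma 4.2 with $J\ge N$. For $0<\varepsilon<\frac12$ we have $g_{1,J}(\varepsilon p_J)\ge\frac9{16}\varepsilon-18\Delta_J$, which is positive for large $J$. Hence $0\in\overline U$.

Let $(x_n)$ be $N$-admissible with $x_0\in U$, and fix such a pair with $g:=g_{R,J}(x_0)>0$. For $j\ge J$, let $\tau_j$ be the first $n$ with $\varphi(x_n)\le\beta_j$. These indices are nondecreasing, and (3.2) gives $\tau_j\le N/\beta_j^2\le t_j$.

The point $x'=P_Dx_{\tau_j}$ satisfies $\|x'\|\le1$, $\|x'-x_{\tau_j}\|\le\beta_j$, and $\psi(x')\le2\beta_j$. By Lemma 4.1(2) and (4),
$$\langle x_{\tau_j},p_{j+1}-p_j\rangle\ge-8\delta_j-2\beta_j\ge-10\delta_j.$$
Lemma 4.2 now gives
$$\langle x_n,p_j\rangle\ge g\qquad(j>J,\ t_{j-1}\le n\le t_j).$$
Thus $\|x_n\|\ge g/2$ for all $n\ge t_J$, and hence for all $n$, because $\|x_n\|$ is nonincreasing. By Remark 3.1(b), $x_n\rightharpoonup0$. This proves (1).

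Since $t_{j-1}\le t_j/j$, we also have
$$\Big\langle\frac1{t_j}\sum_{n<t_j}x_n,\ p_j\Big\rangle\ge\Big(1-\frac1j\Big)g-\frac2j\qquad(j>J).$$
If the means converged in norm, the left side would tend to $0$, because $p_j\rightharpoonup0$. This proves (2).

In the conical case, $D$ is a cone and $\varphi$ is positively homogeneous. Let $\|x\|<1$ and $0<\varepsilon<(1-\|x\|)/2$. Choose $R>2/\varepsilon$, and then $J\ge N$ so large that $|\langle x,p_J\rangle|+18R\Delta_J<\varepsilon/4$. Then
$$g_{R,J}(x+\varepsilon p_J)>\tfrac34\varepsilon-\tfrac14\varepsilon-\tfrac14\varepsilon>0.$$
So $U$ is dense in the unit ball. Positive multiples of $N$-admissible sequences are now $N$-admissible, so we may replace $U$ by the dense open set $\bigcup_{\theta>0}\theta U$. $\square$

## 5. REGULARITY AND NORM CONVERGENCE

We now derive the characterizations stated in the Introduction. To apply Theorem 4.1, we must cut the intersection down to one point without making the problem well posed. The next lemma does this, in the notation $B,\psi,F$ of Section 4.

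**Lemma 5.1.** *Let $z\in B\cap F$. Suppose that $v_n\in B$, $v_n\rightharpoonup z$, $\inf\|v_n-z\|>0$, $\psi(v_n)\to0$, and*
$$\limsup_n\ \sup_{c\in E}\,\langle v_n-z,c-z\rangle\le0\quad\text{for every nonempty bounded }E\subset B\cap F.\tag{5.1}$$
*Then there is a closed convex set $B'\subset B$ such that $(B';T_2,\dots,T_m)$ is ill-posed at $z$. Condition (5.1) is automatic if $B\cap F$ is boundedly compact.*

*Proof.* The last statement holds because a weakly null sequence tends to zero uniformly on compact sets.

The normalization in Remark 4.1 preserves (5.1). We may therefore assume that $z=0$ and that $v_n=y_n$ is almost orthonormal. Then
$$\sigma_n:=4^{-n}+\sup\{\langle y_n,c\rangle\mid c\in B\cap F,\ \|c\|\le1\}\longrightarrow0.$$
Choose $k_1<k_2<\cdots$ with $\sigma_{k_l}\le4^{-l}$, and put
$$w=\sum_{l\ge1}2^{-l}y_{k_l},\qquad y_n'=\Big(1-\frac1n\Big)y_n+\frac1nw,\qquad B'=\overline{\operatorname{co}}\{0,y_1',y_2',\dots\}.$$
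Then $B'\subset B$ and $\|y_n'-y_n\|\to0$. It remains to show that $B'\cap F=\{0\}$.

By Lemma 2.3, a nonzero $c\in B'$ has the form $\sum\lambda_ny_n'$ with $t:=\sum\lambda_n/n>0$. Thus $c=S\xi$, where $\xi\ge0$, $\sum\xi(n)\le1$, and $\xi(k_l)\ge t2^{-l}$ for all $l$. If $c\in F$, then (2.1) gives
$$t2^{-l}\le\xi(k_l)\le\sigma_{k_l}\le4^{-l}\quad\text{for all }l,$$
which is impossible. $\square$

In the next three theorems, $C_1,\dots,C_m$ are closed convex sets with intersection $C\ne\emptyset$, and $T_i=P_{C_i}$ for $i\ge2$. A **restriction** is a collection $\{D,C_2,\dots,C_m\}$, where $D$ is a closed convex subset of $C_1$ that meets $C$. Any other set could play the role of $C_1$. We call a collection **norm convergent** if its cyclic projections converge in norm from every starting point.

**Theorem 5.1.** *If $C$ is boundedly compact, the following statements are equivalent:*

1. *$\{C_1,\dots,C_m\}$ is boundedly regular;*
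2. *every admissible sequence for every restriction converges in norm;*
3. *every restriction is norm convergent.*

*If $C$ is compact, they are also equivalent to:*

4. *$\{\theta C_1,\dots,\theta C_m\}$ has the normal property for every $\theta>0$.*

*When (1) fails, some restriction has exactly one common point and satisfies the conclusion of Theorem 4.1.*

*Proof.* (1) $\Rightarrow$ (2) An admissible sequence for a restriction is bounded and satisfies $\max_id(x_n,C_i)\to0$. Hence $d(x_n,C)\to0$, and bounded compactness yields a norm convergent subsequence. Apply Lemma 2.1(3).

(2) $\Rightarrow$ (3) This follows from Lemma 3.2.

(3) $\Rightarrow$ (1) If (1) fails, there is a bounded sequence with $\max_id(x_n,C_i)\to0$ and $\inf d(x_n,C)>0$. A subsequence of $v_n=P_{C_1}x_n$ converges weakly to some $z\in C$ and satisfies the hypotheses of Lemma 5.1 with $B=C_1$. Apply Theorem 4.1 to the resulting set $B'$. This contradicts (3), and it also proves the final assertion.

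The equivalence with (4) is Lemma 3.1. $\square$

Without compactness, regularity must be tested on the restrictions that have a unique solution.

**Theorem 5.2.** *For arbitrary $C\neq\emptyset$, the following statements are equivalent:*

1. *every restriction with exactly one common point is boundedly regular;*
2. *every admissible sequence for every restriction converges in norm;*
3. *every restriction is norm convergent.*

*Proof.* Again (2) $\Rightarrow$ (3) follows from Lemma 3.2.

(3) $\Rightarrow$ (1) Suppose a restriction $\{D,C_2,\dots,C_m\}$ has the single common point $z$ and is not boundedly regular. Projecting an offending sequence onto $D$ shows that $(D;T_2,\dots,T_m)$ is ill-posed at $z$. Theorem 4.1 then contradicts (3).

(1) $\Rightarrow$ (2) Let $(x_n)$ be admissible for $\{D,C_2,\dots,C_m\}$, with weak limit $z\in D\cap C$. Suppose that $r:=\lim\|x_n-z\|>0$. For $c\in D\cap C$, the numbers $\|x_n-c\|^2$ decrease to $r^2+\|z-c\|^2$. Hence
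$$2\langle x_n-z,c-z\rangle\le\|x_n-z\|^2-r^2.$$
The right side is independent of $c$ and tends to $0$. Since $\|P_Dx_n-x_n\|\to0$, a tail of $v_n=P_Dx_n$ satisfies the hypotheses of Lemma 5.1 with $B=D$. The resulting restriction $\{B',C_2,\dots,C_m\}$ violates (1). $\square$

*Remark 5.1.* Neither direction of (1) $\Leftrightarrow$ (3) in Theorem 5.1 holds for arbitrary $C$.

(a) The pair consisting of $C_1=\ell_2$ and a closed hyperplane $C_2$ is boundedly regular, but Hundal's example is a restriction of it.

(b) Let the vectors $e_k,f_k$ $(k\ge1)$ be orthonormal, and put
$$C_1=\overline{\operatorname{co}}\{0,\ e_k\mid k\ge1\},\qquad C_2=\overline{\operatorname{co}}\{0,\ e_k/2,\ e_k+f_k/k\mid k\ge1\}.$$
Then $C=\frac12C_1$, and the sequence $(e_k)$ shows that the pair is not boundedly regular. Now let $D\subset C_1$ be closed and convex with $D\cap C=\{z\}$. If the coordinates of $z$ sum to less than $\frac12$, then $D=\{z\}$. If they sum to $\frac12$, consider a sequence in $C_2$ converging weakly to $z$. Its coefficients in Lemma 2.3 converge coordinatewise to a vector of total mass $1$, and hence in $\ell_1$. So the sequence converges in norm. In both cases $\{D,C_2\}$ is boundedly regular. By Theorem 5.2, every restriction is norm convergent.

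**Theorem 5.3.** *The following statements are equivalent:*

1. *$\{D_1,\dots,D_m\}$ is norm convergent whenever the $D_i\subset C_i$ are closed convex sets with a common point;*
2. *$C$ is boundedly compact and $\{C_1,\dots,C_m\}$ is boundedly regular.*

*Proof.* The implication (2) $\Rightarrow$ (1) is proved exactly as the first implication of Theorem 5.1.

Assume (1). By Theorem 5.1, it suffices to show that $C$ is boundedly compact. If it is not, then $C$ contains a weakly convergent sequence that stays away from its limit. After normalization, $C$ contains $0$ and an almost orthonormal sequence $(y_n)_{n\ge0}$. Put
$$D_1=\overline{\operatorname{co}}\Big\{0,\ \Big(1-\frac1n\Big)y_n+\frac1ny_0\ \Big|\ n\ge1\Big\},\qquad D_2=\dots=D_m=\overline{\operatorname{co}}\{0,y_1,y_2,\dots\}.$$
The functional $\langle h,\cdot\rangle$ of Lemma 2.2 vanishes on $D_2$. By Lemma 2.3, it is positive on $D_1\setminus\{0\}$. So these sets meet only at $0$, and the sequence $(y_n)$ shows that they are not boundedly regular. Theorem 5.1, applied to them, contradicts (1). $\square$

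Next we fix one set and let its partner be arbitrary. The answer is a condition of Kadec–Klee type.

**Theorem 5.4.** *For a nonempty closed convex set $A\subset H$, the following statements are equivalent:*

1. *$\{D,A\}$ is norm convergent for every closed convex set $D$ that meets $A$;*
2. *$\{D,A\}$ is boundedly regular for every closed convex set $D$ that meets $A$;*
3. *every sequence in $A$ that converges weakly to a boundary point of $A$ converges in norm.*

*In particular, a closed convex set with empty interior satisfies (1) if and only if it is boundedly compact.*

*Proof.* (3) $\Rightarrow$ (2) If $D$ meets the interior of $A$, the pair is boundedly regular by [4, Corollary 5.14]. Otherwise $D\cap A$ lies in the boundary of $A$. Let $(x_n)$ be bounded with $d(x_n,D)+d(x_n,A)\to0$. Every subsequence has a further subsequence converging weakly to a point of $D\cap A$. By (3), applied to the points $P_Ax_n$, this convergence is in norm. Hence $d(x_n,D\cap A)\to0$.

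(2) $\Rightarrow$ (1) See Remark 3.1(b).

(1) $\Rightarrow$ (3) Suppose (3) fails. After a translation, $0$ is a boundary point of $A$, and there are $a_n\in A$ with $a_n\rightharpoonup0$ and $\inf\|a_n\|>0$. We claim that, after passing to a subsequence, there are a closed subspace $V$ and a vector $w$ with
$$P_Va_n\to0,\qquad(tw+V^\perp)\cap A=\emptyset\quad\text{for all }t>0.\tag{5.2}$$

Choose $x_l\notin A$ with $s_l:=\|x_l\|\to0$, and let $v_l$ be the unit vector in the direction of $x_l-P_Ax_l$. Then
$$\langle v_l,a\rangle\le\langle v_l,P_Ax_l\rangle\le s_l\qquad(a\in A).$$
We may assume that $v_l\rightharpoonup v$. If $v\ne0$, then $\langle v,\cdot\rangle\le0$ on $A$, and (5.2) holds with $V=\mathbb Rv$ and $w=v$.

Suppose $v=0$. For a finite-dimensional subspace $W$ and a fixed vector $a$, we have $P_Wa_n\to0$ and $P_{W+\mathbb Rv_l}a\to P_Wa$. We may therefore select terms of the two sequences alternately so that, after relabeling,
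$$\|P_{\operatorname{span}\{v_1,\dots,v_l\}}a_n\|<1/n\qquad(n\le l).$$
Let $V$ be the closed span of the selected $v_l$. Then $\|P_Va_n\|\le1/n$. The vectors $v_l/s_l$ are unbounded, so the uniform boundedness principle gives $w$ with $\sup_l\langle v_l,w\rangle/s_l=\infty$. If $t>0$ and $x\in tw+V^\perp$, then $\langle v_l,x\rangle>s_l$ for some $l$, and so $x\notin A$. This proves (5.2).

Put $a_n'=a_n-P_Va_n+w/n$ and $B=\overline{\operatorname{co}}\{0,a_1',a_2',\dots\}$. By Lemma 2.3, each nonzero point of $B$ lies in $tw+V^\perp$ for some $t>0$. Hence $B\cap A=\{0\}$. Since $\|a_n'-a_n\|\to0$, the problem $(B;P_A)$ is ill-posed at $0$. Theorem 4.1 now contradicts (1).

If $A$ has empty interior, all its points are boundary points, and (3) is equivalent to bounded compactness. $\square$

## 6. STRONG CHIP, NORMALITY, AND RATES FOR CONES

Corollary 5.2 of [2] identifies the strong CHIP for subspaces with geometric convergence of cyclic projections. In this section we obtain a nonlinear counterpart, together with a description of what happens when the strong CHIP fails. By [2, Corollary 5.1], closed convex cones $K_i$ with intersection $\{0\}$ have the strong CHIP if and only if $\sum_iK_i^\ominus=H$.

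**Theorem 6.1.** *Let $K_1,\dots,K_m$ be closed convex cones with intersection $\{0\}$, and put $P=P_{K_m}\cdots P_{K_1}$. The following statements are equivalent:*

1. *$\{K_1,\dots,K_m\}$ has the strong CHIP;*
2. *$\{K_1,\dots,K_m\}$ has the normal property;*
3. *there is $c\in[0,1)$ with $\|Px\|\le c\|x\|$ for all $x$;*
4. *there are positive numbers $\varepsilon_n\to0$ with $\|P^nx\|=O(\varepsilon_n)$ for each $x$;*
5. *$\{D,K_2,\dots,K_m\}$ is norm convergent for every closed convex cone $D\subset K_1$.*

*If they fail, then both of the following hold.*

*(a) For some closed convex cone $D\subset K_1$, cyclic projections onto $D,K_2,\dots,K_m$ fail to converge in norm for a dense open set of starting points.*

*(b) For any positive numbers $\varepsilon_n\to0$ there is $x_0$ such that every sequence (3.3) starting at $x_0$, with $T_i=P_{K_i}$ and $\sum_i\omega_{n,i}\le2$, satisfies $\|x_n\|\ge\varepsilon_n$ for all $n$.*

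*Proof.* Put $\varphi=\max_id(\cdot,K_i)$. By homogeneity, (2) means that $\|x\|\le\gamma\varphi(x)$ for some $\gamma$ and all $x$.

The equivalence of (1) and (2) is essentially Krein's theorem (see [2, Remark 3.1]). The implication (2) $\Rightarrow$ (1) follows from [2, Theorem 3.1(4) and Corollary 5.1]. Conversely, if $v=\sum v_i$ with $v_i\in K_i^\ominus$, then $\langle v,x\rangle\le\varphi(x)\sum\|v_i\|$. Under (1), the set $\{\varphi\le1\}$ is therefore weakly bounded, and hence bounded. This is (2).

Assume (2). The sum of the $m$ step lengths from $x$ to $Px$ is at least $\varphi(x)$, and the sum of their squares is at most $\|x\|^2-\|Px\|^2$. Thus
$$\|x\|^2\le m\gamma^2\big(\|x\|^2-\|Px\|^2\big).$$
This gives the known statement (3), and hence (4). Statement (5) follows from Theorem 5.1.

Now assume that (2) fails. There are unit vectors $y_k$ with $\varphi(y_k)\to0$, and necessarily $y_k\rightharpoonup0$. The points $P_{K_1}y_k$ show that $(K_1;P_{K_2},\dots,P_{K_m})$ is ill-posed at $0$. Theorem 4.1 gives (a), so (5) fails.

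For (b) we use a gliding hump. Let $E=\sup\varepsilon_n$, and choose $0=N_0<N_1<\cdots$ such that $\varepsilon_n\le2^{-k}E$ for $n\ge N_k$. Passing to a subsequence, assume that $(y_k)_{k\ge0}$ is almost orthonormal and that $\varphi(y_k)\le2^{-k}/(16N_{k+1})$. Put
$$x_0=4E\sum_{k\ge0}2^{-k}y_k.$$
Then $\|x_0\|\le8E$, and (2.1) gives $\langle x_0,y_k\rangle\ge2E\,2^{-k}$.

Each residual $x_n-P_{K_i}x_n$ lies in $K_i^\ominus$ and has norm at most $\|x_n\|\le8E$. Its inner product with $y_k$ is therefore at most $8E\varphi(y_k)$. For $N_k\le n<N_{k+1}$, it follows that
$$\|x_n\|\ge\langle x_n,y_k\rangle\ge2E\,2^{-k}-16nE\,\varphi(y_k)\ge2^{-k}E\ge\varepsilon_n.$$
This proves (b). Applying (b) to the sequence $\sqrt{\varepsilon_{\lfloor n/m\rfloor}}$ shows that (4) fails. $\square$

*Remark 6.1.* If the cones intersect in a subspace $M$, then $K_i=M\oplus(K_i\cap M^\perp)$, and Theorem 6.1 applies in $M^\perp$. The alternative between (3) and (b) thus contains the dichotomy between geometric and arbitrarily slow convergence for subspaces [6, 12, 1].

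This dichotomy does not extend to general convex sets. The next example shows that even geometric convergence of every orbit does not imply bounded regularity.

**Example 6.1.** Let $(e_j)_{j\ge0}$ be an orthonormal basis, and put
$$A=\{e_0\}^\perp,\qquad B_j=\{se_j+te_0\mid |s|+s^2\le jt\le2\},\qquad B=\overline{\operatorname{co}}\bigcup_{j\ge1}B_j.$$
By Lemma 2.3, $A\cap B=\{0\}$. The points $e_j+2e_0/j$ show that the pair is not boundedly regular.

Let $x\in A$, and suppose that $b=P_Bx=\sum\lambda_jb_j$ is nonzero. Put $v=x-b$ and $\sigma=\langle v,b\rangle=\max_B\langle v,\cdot\rangle\ge0$. Then $\langle v,b_j\rangle=\sigma$ whenever $\lambda_j>0$. Also $\langle v,e_0\rangle<0$.

If $\sigma=0$, some nonzero $b_j=se_j+te_0$ is orthogonal to $v$, and necessarily $s\ne0$. The point $\frac s2e_j+\frac1j\big(\frac{|s|}2+\frac{s^2}4\big)e_0$ of $B_j$ has height less than $t/2$. Its inner product with $v$ is therefore positive, a contradiction. Hence $\sigma>0$. Since $b_j\rightharpoonup0$, only finitely many $\lambda_j$ are positive.

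Consequently, every sequence of alternating projections enters some $H_k=\operatorname{span}\{e_0,\dots,e_k\}$. It stays there, because $A$ and $B$ are invariant under reflection in $H_k$. For $b\in B\cap H_k$ we have $\langle b,e_0\rangle\ge\|P_Ab\|/k$, so
$$\|P_Ab\|\le(1+k^{-2})^{-1/2}\|b\|.$$
Every orbit therefore converges geometrically, with a ratio that depends on the starting point.

## 7. OTHER ITERATIONS

We conclude with three further consequences of the construction. The first is a converse to the use of Petryshyn's demicompactness condition [21] in convergence theorems.

**Corollary 7.1.** *Let $T$ be firmly nonexpansive, with a nonempty boundedly compact fixed point set $F$. The following statements are equivalent:*

1. *$(P_DT)^nx$ converges in norm for every $x$ and every closed convex set $D$ that meets $F$;*
2. *every bounded sequence with $v_n-Tv_n\to0$ has a norm convergent subsequence.*

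*Proof.* The sequence $x,Tx,P_DTx,\dots$ is admissible, so (2) implies (1) by Lemma 2.1(3). If (2) fails, apply Lemma 5.1 with $B=H$ to a weakly convergent subsequence of an offending sequence. Then apply Theorem 4.1. $\square$

The projected Landweber iteration for constrained linear equations is known to converge weakly [13]. For no injective operator with nonclosed range does it converge in norm under all convex constraints.

**Corollary 7.2.** *Let $L$ be an injective bounded linear operator from $H$ into a Hilbert space, with nonclosed range. There is a closed convex cone $D\subset H$ such that, for each $0<\tau<2/\|L\|^2$, the iteration*
$$x_{n+1}=P_D(x_n-\tau L^*Lx_n)$$
*converges weakly but not in norm to $0$ for a dense open set of starting points.*

*Proof.* The linear map $T=I-L^*L/\|L\|^2$ is firmly nonexpansive, and $(H;T)$ is ill-posed at $0$. When the intermediate points are included, the iteration satisfies Lemma 3.2(a) with $M=2$. Apply the conical case of Theorem 4.1. $\square$

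Bùi and Combettes [11] showed that Douglas–Rachford splitting can fail to converge in norm for a suitably constructed pair of monotone operators. Lemma 4.2 locates this behavior inside every pair covered by the negative case of Theorem 5.1.

**Theorem 7.1.** *Let $A$ and $B$ be closed convex sets with nonempty boundedly compact intersection, and suppose that $\{B,A\}$ is not boundedly regular. Then there is a closed convex set $D\subset B$, meeting $A$ in exactly one point, with the following property. For all $u_0$ in a nonempty open set, neither of the sequences*
$$x_n=P_Du_n,\qquad u_{n+1}=u_n+P_A(2x_n-u_n)-x_n$$
*converges in norm.*

*Proof.* As in the proof of Theorem 5.1, shrink $B$ and normalize so that Section 4 applies with $\psi=d(\cdot,A)$. Take $D$ from Lemma 4.1.

We have $u_{n+1}=Tu_n$, where $T=\frac12\big(I+(2P_A-I)(2P_D-I)\big)$. This map is firmly nonexpansive, and $\|Tq-q\|\le d(q,D)+d(q,A)\le2\varphi(q)$. Hence $(u_n)$ satisfies (3.1).

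Let $\|u_0\|<1$, and put $a_n=P_A(2x_n-u_n)$ and $\rho_n=\|a_n-x_n\|$. Since $T0=0$, we have $\sum\rho_n^2\le1$. The vector $v_n=u_n-x_n$ is normal to $D$ at $x_n$, and $v_n'=x_n-a_n-v_n$ is normal to $A$ at $a_n$. Both have norm at most $1$. Moreover,
$$\langle v_n,q-x_n\rangle=-\langle v_n',q-a_n\rangle-\langle v_n',a_n-x_n\rangle+\langle x_n-a_n,q-x_n\rangle.$$
For $\|q\|\le2$ it follows that
$$-d(q,A)-4\rho_n\le\langle v_n,q-x_n\rangle\le d(q,D).\tag{7.1}$$

Let $\tau_j$ be the first $n$ with $\rho_n\le\beta_j$. These indices are nondecreasing, and $\tau_j\le\beta_j^{-2}\le t_j$. For $n=\tau_j$, Lemma 4.1(4) gives $\langle x_n,p_{j+1}-p_j\rangle\ge-8\delta_j$. Inequality (7.1), with $q=p_{j+1}$ and $q=p_j$, gives $\langle v_n,p_{j+1}-p_j\rangle\ge-6\delta_j$. Thus (4.5) holds.

Fix $J$ so large that $\Delta_J\le1$ and the open set $\{u\mid\|u\|<1,\ g_{1,J}(u)>0\}$ is nonempty, and take $u_0$ in this set. Lemma 4.2 gives
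$$\langle u_{t_j},p_j\rangle\ge g_{1,J}(u_0)>0\qquad(j>J).$$
By (7.1) with $q=p_j$ and $q=0$, we have $\langle v_{t_j},p_j\rangle\le\delta_j+4\rho_{t_j}\to0$. Hence $\liminf_j\langle x_{t_j},p_j\rangle>0$ as well. Since $p_j\rightharpoonup0$, neither $(u_n)$ nor $(x_n)$ converges in norm. $\square$
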